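# The Computational Depth Exponent of High-Dimensional Lipschitz Convex Optimization Is Two, Unless All Circuits Parallelize

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove conditional lower bounds on the computational depth of convex optimization that match the exponents of the classical oracle bounds. They apply to polynomial-work, finite-precision algorithms that may inspect the code of the objective. Suppose that, in all dimensions, $1$-Lipschitz convex functions with a minimizer in the unit ball can be minimized to error $\epsilon$ in depth $\epsilon^{-\alpha}$ for some $\alpha<2$, up to factors polynomial in the depth and log-size of a subgradient circuit. We show that every Boolean circuit of size $S$ then has an equivalent circuit of depth $\mathrm{polylog}(S)$. If the algorithm is deterministic and uniform, then $\mathsf{PSPACE}=\mathsf{EXP}$. Unconditionally, the best depth exponent is either $2$, as for subgradient descent, or $0$. We prove the analogous conditional bound, with exponent $2/(3p+1)$, for convex functions with Lipschitz $p$th derivative.

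The hard instances are high-dimensional. They are linear perturbations of one known function whose subgradients take polylogarithmic depth to compute. A single query identifies the instance, so unless the collapse above occurs, computational depth can exceed query depth by a factor of nearly $\epsilon^{-2}$. The construction replaces the random directions of oracle lower bounds with encoded computation histories, which a shallow circuit can decode and verify.

## 1 Introduction

In *Lipschitz convex optimization*, the objective is a convex, $1$-Lipschitz function $f:\mathbb R^d\to\mathbb R$ with a minimizer in the Euclidean unit ball. The task is to output $x$ with $\mathbb E f(x)\le \min f+\epsilon$. Subgradient descent does so in $O(\epsilon^{-2})$ sequential steps [NY83].

Nemirovski [Nem94] asked how far parallelism can shorten this computation. Most later work measures *query depth*, the number of rounds of polynomially many oracle calls. In high dimension, query depth $\widetilde\Omega(\epsilon^{-2})$ is necessary [Nem94, BS18, DG19], and dimension about $\epsilon^{-4}$ suffices for this bound [BJL+19]. Similar bounds hold for higher-order oracles [GKNS21, Dor26] and in other norms [DG19, NSB26]. In lower dimension, randomized smoothing achieves query depth $\widetilde O(d^{1/3}\epsilon^{-2/3})$ [BJL+19, CJJ+23].

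Jambulapati, Sidford and Tian [JST24] studied the other part of the running time, the *computational depth* spent outside the oracle. They asked whether a gap between the two depths is inherent, and they closed the gap between the upper bounds then known. Their method replaces a long sequence of gradient steps on a quadratic with shallow linear algebra.

That result illustrates what oracle lower bounds leave open. Those bounds work by hiding random directions from the algorithm. An algorithm that has the code of $f$ faces no hidden information, and it may parallelize a computation that looks sequential. Quadratics, for example, obey strong first-order oracle lower bounds but can be minimized in polylogarithmic depth. This paper asks whether something similar could hold in general:

> If subgradients of $f$ are computed by a known shallow circuit, can $f$ be minimized in depth polynomially smaller than $\epsilon^{-2}$?

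We allow the algorithm even more than access to the code. It may preprocess a convex function $\psi$ without limit. It then receives a vector $c$ and must minimize $\psi-\langle c,\cdot\rangle$. Problem 1 states this precisely.

**Definition 1 (Depth exponent).** A number $\alpha>0$ is *achievable* if there is a constant $K$ with the following property. For every $d$, every $\epsilon$, and every convex $\psi$ with an oracle circuit of size $\mathcal T$ and depth $\mathcal D$, Problem 1 has a randomized solver of

$$\text{size at most }(\mathcal T/\epsilon)^K\quad\text{and depth at most }\epsilon^{-\alpha}\big(\mathcal D\log(\mathcal T/\epsilon)\big)^K .$$

An algorithm that reads a circuit for $f$ gives such a solver by hard-wiring the circuit for $\psi$. Lower bounds for Definition 1 therefore cover these algorithms too.

**Our results.** The main result leaves only two possibilities for the exponent.

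**Theorem 1.** *For Lipschitz convex optimization in unrestricted dimension, exactly one of the following holds.*

- *(A) The achievable exponents are precisely the numbers $\alpha\ge2$.*
- *(B) Every $\alpha>0$ is achievable.*

*Case (B) holds if and only if, for every $\eta>0$, all Boolean circuits of size $S$ and depth $D$ have equivalent circuits of size $\mathrm{poly}(S)$ and depth $D^\eta\,\mathrm{polylog}(S)$. In case (B), every language in $\mathsf P$ has circuits of polylogarithmic depth. If some $\alpha<2$ is achievable by deterministic, uniform solvers, then $\mathsf{PSPACE}=\mathsf{EXP}$.*

For comparison, the classical depth reduction for arbitrary circuits gives depth only $O(S/\log S)$ [PV76]. Excluding (B) unconditionally would prove $\mathsf P\not\subseteq\mathsf{NC}/\mathrm{poly}$, so some assumption is to be expected.

The hard functions also separate the two notions of depth.

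**Corollary 1.** *Assume that some language in $\mathsf P$ has no circuits of polylogarithmic depth. There is a family of pairs $(\psi,\epsilon)$, where $\psi:\mathbb R^d\to\mathbb R$ has an oracle of size $\mathrm{poly}(d)$ and depth $\mathrm{polylog}(d)$, with the following properties for the admissible objectives $\psi-\langle c,\cdot\rangle$ of Problem 1 with $p=0$.*

1. *With unlimited computation, one subgradient query suffices to minimize the objective.*
2. *For no $\alpha<2$ can the whole family be solved with $\mathrm{poly}(d)$ work while query depth and computational depth are both at most $\epsilon^{-\alpha}\mathrm{polylog}(d)$.*

This is consistent with [JST24], which compares worst-case upper bounds over all Lipschitz functions. Theorem 2 extends the lower bound to every order of smoothness, as summarized in Table 1.

| Convex functions with | Query depth exponent | Computational depth exponent | Method attaining the latter |
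|---|---|---|---|
| Lipschitz values | $2$ | $2$ | subgradient descent |
| Lipschitz gradient | $1/2$ | $1/2$ | accelerated descent [Nes83] |
| Lipschitz $p$th derivative | $2/(3p+1)$ | at least $2/(3p+1)$ | not claimed for $p\ge2$ |

**Table 1.** Exponents of $1/\epsilon$ in unrestricted dimension. The second column is known; see [GKNS21, Dor26]. The lower bounds in the third column are for polynomial work, under the assumption of Corollary 1.

Our instances have dimension much larger than $\epsilon^{-4}$. We do not determine the computational depth in the range $d^{-1}\le\epsilon\le d^{-1/4}$ treated in [JST24].

**Remark 1 (Earlier hardness results).** Linear programming is $\mathsf P$-complete [DLR79]. Kalai, Raz and Regev [KRR16] proved hardness even when the polytope may be preprocessed, including hardness of approximation under quasipolynomial reductions. Their setting is the closest one to Problem 1. Small-space interactive proofs [FL93, GKR15] offer another route to qualitative hardness at low accuracy. Kyng, Wang and Zhang [KWZ20] proved conditional lower bounds on the work needed for packing programs. To our knowledge, none of these identifies the dependence of depth on $1/\epsilon$ for Lipschitz convex optimization. That requires a reduction with no polynomial loss: we simulate depth $D$ at accuracy $\Theta(D^{-1/2})$, independently of the circuit's size.

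**Paper organization.** Section 2 states the general theorem and outlines the proof. Section 3 constructs the encoded histories and their decoder. Section 4 builds the hard functions and proves the theorems.

**General notation.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. Logarithms have base two. Vectors carry the Euclidean norm, and derivatives carry the induced operator norm. The $p$th derivative of $f$ is $\nabla^pf$, with $\nabla^0f=f$. Constants may depend on $p$.

**Parallel computation model.** Circuits are Boolean with fan-in two. Their size counts all nodes and is assumed to be at least $4$. A randomized circuit has additional uniformly random input bits. Up to polylogarithmic factors in depth, this model covers parallel algorithms that do arithmetic with polynomially many bits.

We call a circuit *shallow* if it has polynomial size and polylogarithmic depth. We use the following standard fact.

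**Fact 1.** *Iterated addition, multiplication, division, comparison and integer square roots have uniform shallow circuits [KR90]. So do polynomial multiplication over a prime field and finding a nonzero kernel vector of a matrix over that field, when one exists [BGH82, Mul87].*

## 2 Technical overview

Fix any precision $B=B(d,\epsilon)$ that is computable in polylogarithmic space and satisfies $10\log(2d/\epsilon)\le B\le\mathrm{poly}(d/\epsilon)$. A *$B$-bit vector* has entries in $2^{-B}\mathbb Z\cap[-2^B,2^B]$.

**Problem 1 (Minimization after a linear perturbation).** Fix an integer $p\ge0$, a convex function $\psi:\mathbb R^d\to\mathbb R$, and a power of two $\epsilon\le1/2$. Write $f_c=\psi-\langle c,\cdot\rangle$.

- A $B$-bit vector $c$ is *admissible* if $\nabla^pf_c$ is $1$-Lipschitz and $f_c$ has a minimizer in the unit ball.
- An *oracle* is a circuit that, on every $B$-bit vector $x$, returns $\psi(x)$, a subgradient of $\psi$ at $x$, and the derivatives through order $p$. Each entry has error at most $2^{-B}$.
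- A *solver* is a randomized circuit that, on every admissible $c$, returns a fixed-point vector $x$ with $\mathbb Ef_c(x)\le\min f_c+\epsilon$.

The case $p=0$ is Lipschitz convex optimization. Solvers are *uniform* if they can be constructed from the oracle circuit and $\epsilon$ in space $\mathrm{polylog}(\mathcal T/\epsilon)$.

**Theorem 2.** *Fix $p\ge0$, and suppose that some $\alpha<\frac{2}{3p+1}$ is achievable for Problem 1. Then:*

1. *For every $\eta>0$ there is $K$ such that each circuit of size $S$ and depth $D$ has an equivalent circuit of size at most $S^K$ and depth at most $D^\eta\log^KS$.*
2. *Each circuit of size $S$ has an equivalent circuit of depth $\log^{O(1)}S$ and quasipolynomial size.*
3. *The nonuniform $\mathsf{NC}$ hierarchy collapses to a fixed level.*
4. *If the solvers are deterministic and uniform, then $\mathsf P\subseteq\mathsf{DSPACE}(\log^{O(1)}n)$ and $\mathsf{PSPACE}=\mathsf{EXP}$.*

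### 2.1 Framework: chains of directions

Nemirovski's hard function has the form
$$\max_{t\in[T]}\big\{-\langle u_t,x\rangle-2t\gamma\big\},$$
where $u_1,\dots,u_T$ are orthonormal and $\gamma$ is a small multiple of $T^{-3/2}$. It has two useful properties. If $|\langle u_t,x\rangle|<\gamma$ for all $t>\tau$, then its value at $x$ depends only on $u_1,\dots,u_{\tau+1}$. On the other hand, a minimizer over the ball to within a small multiple of $T^{-1/2}$ must be correlated with $u_T$. The first property is the robust zero-chain condition; see [CDHS20].

We want $u_t$ to encode the $t$th step of a computation, so that an approximate minimizer reveals the output. The difficulty is to evaluate the function in small depth *at every point*. A point may be correlated with a late state and with no earlier state. The oracle must then decide whether that state really occurs, which appears to require running the computation.

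### 2.2 Directions that can be verified

We let $u_t$ encode the entire history through step $t$. A proposed history can be checked in logarithmic depth, because all its steps can be checked at once. We use a Reed–Solomon encoding, so that any correlation of at least $\gamma$ allows the history to be list-decoded. The oracle decodes all candidates, discards the invalid ones, and extends the rest by one step.

Several ideas here come from earlier work. Paths with verifiable vertices underlie hardness results for equilibria and continuous local search [BPR15, HY17]. Error-correcting codes are used to embed paths in Euclidean space in [Rub16]. The list decoder is Sudan's [Sud97]. Our contribution is to combine them into a globally convex function, with an oracle that is correct everywhere and with the original relation between $T$ and $\epsilon$.

### 2.3 One function for all inputs

The function $\psi$ contains a chain for every input $w$ of the circuit, and the linear term selects one of them. There are exponentially many chains, but they are nearly orthogonal. Only polynomially many pieces matter at any point, and the decoder finds them. Near-orthogonality also keeps the smoothness constants independent of the number of chains.

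### 2.4 Iterating a speedup

A solver with exponent below $2/(3p+1)$ turns depth $D$ into depth about $D^\theta$, for some $\theta<1$, at polynomial cost in size. The result is again a circuit, so the transformation can be repeated. After $O(\log\log S)$ repetitions the depth is polylogarithmic. Such self-improvement arguments are familiar in complexity theory; see, for example, [LW13].

## 3 Parallel decoding of computation histories

Fix a single-output circuit $C$ with $S$ nodes and depth at most $D$, where $1\le D\le S$. Let $T$ be the least power of four greater than $D$, so that $T\le4D$. Set
$$\beta=\frac1{2\sqrt T},\qquad \gamma=\frac{\beta}{8T},\qquad m=TS. \tag{1}$$

### 3.1 Histories and their encodings

A *state* assigns a bit to each node of $C$. For an input $w$, the state $s_1^w$ places $w$ on the input nodes and zero elsewhere. To obtain $s_{t+1}^w$, keep the inputs and simultaneously recompute every gate from the values in $s_t^w$. By induction, nodes of depth less than $t$ have their correct values in $s_t^w$. In particular, $s_T^w$ contains $C(w)$.

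The *$t$-history* of $w$ is
$$h_t^w=(s_1^w,\dots,s_t^w,0,\dots,0)\in\{0,1\}^m.$$
A shallow circuit can test whether a string is the $t$-history of some input: it checks the first block, every transition, and the zero padding in parallel. Given $h_t^w$, a shallow circuit can also produce $w$ and all $h_{t'}^w$ with $t'\le\min\{t+1,T\}$.

Let $n$ be the least power of two greater than $8m/\gamma^3$. Put $N=n^2$, and let $q$ be the least prime greater than $N$, so that $q\le 2N$. We regard $[N]$ as a subset of $\mathbb F_q$. Index the coordinates of $\mathbb R^d$ by $[T]\times[N]\times\mathbb F_q$. Then
$$d=TNq=O(S^4T^{23})=\mathrm{poly}(S).$$

Let $P_t^w\in\mathbb F_q[X]$ be the polynomial of degree less than $m$ with coefficient string $h_t^w$. Define
$$u_t^w=\frac1n\sum_{a\in[N]}e_{(t,a,P_t^w(a))},\qquad z_t^w(x)=\langle u_t^w,x\rangle.$$
We omit $x$ when it is clear. A pair $(w,t)$ is *heavy* at $x$ if $|z_t^w(x)|\ge\gamma$.

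**Lemma 1.** *The vectors $u_t^w$ have unit norm and the following properties.*

1. *Vectors with different indices $t$ are orthogonal. If $w\ne w'$, then $0\le\langle u_t^w,u_t^{w'}\rangle\le\gamma^2/6$.*
2. *At most $2/\gamma^2$ pairs are heavy at any point of the unit ball.*
3. *Every set $U$ of at most $6/\gamma^2$ of these vectors satisfies $\sum_{u\in U}\langle u,v\rangle^2\le2\|v\|^2$ for all $v$.*

*Proof.* Each vector has $N$ entries equal to $N^{-1/2}$, and different indices $t$ use disjoint coordinates. A history contains its input. Hence for $w\ne w'$ the polynomials $P_t^w$ and $P_t^{w'}$ are distinct and agree at fewer than $m$ points. The inner product of the corresponding vectors is at most $m/N\le\gamma^2/6$.

It follows that the Gram matrix of any $k$ of the vectors has operator norm at most $1+k\gamma^2/6$. This proves Item 3. If $k$ pairs are heavy at a point of the unit ball, then $k\gamma^2\le1+k\gamma^2/6$, which proves Item 2. ∎

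### 3.2 List recovery in small depth

The next lemma is Sudan's algorithm [Sud97], with roots found by Newton iteration. We include the proof to verify the depth bound.

**Lemma 2.** *Let $\Delta$ be a positive integer with $\Delta m<q$. There is a circuit of size $\mathrm{poly}(q)$ and depth $\mathrm{polylog}(q)$ with the following guarantee. Given the indicator of $E\subseteq\mathbb F_q^2$ with $|E|\le\Delta^2$, it outputs a list containing every polynomial $P$ of degree less than $m$ whose graph meets $E$ in more than $\Delta m$ points.*

*Proof.* Compute a nonzero polynomial $Q(X,Y)$, of degree at most $\Delta$ in each variable, that vanishes on $E$. This is a homogeneous linear system with $(\Delta+1)^2>|E|$ unknowns, so Fact 1 applies.

Let $P$ be as in the statement. The polynomial $Q(X,P(X))$ has degree at most $\Delta m$ and more than $\Delta m$ roots. It is therefore zero.

Let $e=\deg_YQ$. We have $1\le e\le\Delta<q$, so $\partial_Y^eQ$ is a nonzero polynomial in $X$ alone. Choose the least $j\ge0$ for which $\partial_Y^{j+1}Q(X,P(X))$ is nonzero, and put $R=\partial_Y^jQ$. Then $j<\Delta$ and
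$$R(X,P(X))=0,\qquad \partial_YR(X,P(X))\ne0.$$
The second polynomial has degree at most $\Delta m<q$, so it is nonzero at some $a\in\mathbb F_q$.

Work in the ring $\mathbb F_q[X]/(X-a)^m$. Start from $Y_0=P(a)$ and iterate
$$Y_{i+1}=Y_i-\frac{R(X,Y_i)}{\partial_YR(X,Y_i)}.$$
Suppose $Y_i\equiv P\pmod{(X-a)^k}$ with $k\ge1$. The denominator is then a unit. Expanding $R(X,P)=0$ about $Y_i$ shows that $Y_{i+1}-P$ is a multiple of $(Y_i-P)^2$. The order of agreement thus doubles at each step, and $\lceil\log m\rceil$ steps recover $P$.

Each step is shallow. Powers of $Y_i$ are computed by repeated squaring. A unit has the form $\kappa(1-\nu)$ with $\kappa\in\mathbb F_q\setminus\{0\}$ and $\nu^m=0$, and its inverse is $\kappa^{-1}\prod_{i=0}^{\lceil\log m\rceil}(1+\nu^{2^i})$.

The circuit runs this iteration in parallel for all $\Delta q^2$ choices of $(j,a,Y_0)$, discarding any run that meets a nonunit. One run returns $P$. ∎

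### 3.3 Assembling the decoder

The *record* of a pair $(w,t)$ is the tuple $(w,t,h_t^w,u_t^w)$.

> **Algorithm 1: $\mathsf{Decode}(x)$**
>
> 1. For each $t\in[T]$, form $E_t=\{(a,b):|x_{(t,a,b)}|\ge\gamma/(2n)\}$.
> 2. Apply Lemma 2 to each $E_t$, with $\Delta=2n/\gamma$.
> 3. Keep a polynomial from the $t$th list only if its coefficient string is a $t$-history.
> 4. For each surviving $h_t^w$, form the records of $(w,t')$ for all $t'\le\min\{t+1,T\}$.
> 5. Remove duplicates and return the records.

**Proposition 1.** *On fixed-point inputs with $\|x\|\le1$, Algorithm 1 is implemented by a shallow circuit. Every record it returns is correct. If it returns the record of $(w,t)$, it also returns those of $(w,t')$ for $t'<t$. If $(w,t)$ is heavy at $x$, it returns the record of $(w,t')$ for every $t'\le\min\{t+1,T\}$.*

*Proof.* Since $\|x\|\le1$, we have $|E_t|\le4N/\gamma^2=\Delta^2$. The choice of $n$ gives
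$$\Delta m<N\gamma^2/4<q,$$
so Lemma 2 applies. The other steps are shallow by Section 3.1 and Fact 1, with duplicates removed by comparing all pairs. Steps 3 and 4 guarantee correctness of the records and closure under decreasing $t$.

Suppose $(w,t)$ is heavy, and let the graph of $P_t^w$ meet $E_t$ in $k$ points. Coordinates outside $E_t$ contribute at most $\gamma/2$ in absolute value to $z_t^w$. By Cauchy–Schwarz, the others contribute at most $\sqrt k/n$. Thus $k\ge N\gamma^2/4>\Delta m$. Lemma 2 lists $P_t^w$, and it survives Step 3. ∎

## 4 From circuits to convex functions

We keep the notation of Section 3. The reduction is summarized in the following statement, which is proved for $p=0$ in Section 4.1 and for $p\ge1$ in Section 4.2.

**Proposition 2.** *Fix $p\ge0$. There are a convex function $\psi:\mathbb R^d\to\mathbb R$, vectors $c^w$, and a power of two $\epsilon=\Theta(T^{-(3p+1)/2})$ such that:*

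1. *The function $\psi$ has an oracle of size $\mathrm{poly}(S)$ and depth $\mathrm{polylog}(S)$.*
2. *Every $c^w$ is admissible and is computable from $w$ within the same bounds.*
3. *If $f_{c^w}(x)<\min f_{c^w}+4\epsilon$, then $\|x\|\le1$ and $(w,T)$ is heavy at $x$.*

In both constructions, $c^w$ is a multiple of $u_1^w$ whose nonzero entries equal a power of two in $[\epsilon/d,1]$. It is therefore a $B$-bit vector that a shallow circuit computes from $w$.

Both constructions use the comparison point
$$x^w=\beta\sum_{t\in[T]}u_t^w.$$
By Lemma 1, for all $t$ and all $w'\ne w$,
$$\|x^w\|=\tfrac12,\qquad z_t^w(x^w)=\beta,\qquad 0\le z_t^{w'}(x^w)\le\gamma. \tag{2}$$

### 4.1 Lipschitz objectives

Define
$$G(x)=\max_{w}\max_{t\in[T]}\big\{z_1^w(x)-z_t^w(x)-2(t-1)\gamma\big\}$$
and
$$\psi(x)=\tfrac14\max\big\{G(x),\ 3(\|x\|-\tfrac12)\big\},\qquad c^w=\tfrac14u_1^w,\qquad\epsilon=\frac\beta{32}=\frac1{64\sqrt T}.$$

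The function $G$ is convex and $\sqrt2$-Lipschitz. Its pieces with $t=1$ vanish, so $0\le G(x)\le\sqrt2\|x\|$. Consequently $\psi$ is convex and $\frac34$-Lipschitz, and each $f_{c^w}$ is $1$-Lipschitz. Moreover,
$$G(x)<3(\|x\|-\tfrac12)\qquad\text{whenever }\|x\|\ge1. \tag{3}$$

**The oracle.** If $\|x\|>1$, then (3) gives the value and gradient of $\psi$ directly. Suppose $\|x\|\le1$. We claim that $G(x)$ is the maximum of zero and the pieces whose records are returned by $\mathsf{Decode}(x)$.

Fix $w$. If no pair $(w,t)$ is heavy, then all pieces of $w$ with $t\ge2$ are negative. Otherwise let $\tau$ be the largest index for which $(w,\tau)$ is heavy. Proposition 1 returns the records of $(w,t)$ for all $t\le\min\{\tau+1,T\}$. For $t\ge\tau+2$,
$$-z_t^w-2(t-1)\gamma<-\gamma-2\tau\gamma<-z_{\tau+1}^w-2\tau\gamma.$$
Thus piece $t$ is smaller than piece $\tau+1$, which proves the claim.

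The oracle evaluates the listed pieces in parallel. It compares their maximum, including zero, with $3(\|x\|-\frac12)$; this comparison can be done exactly by squaring. It then returns one quarter of the value and gradient of a term attaining the overall maximum, to precision $2^{-B}$. The norm term can attain the maximum only when $\|x\|\ge\frac12$, where it is differentiable. This proves Item 1.

**The minimizers.** Fix $w$ and write $f=f_{c^w}$. By (2), $G(x^w)=0$, and hence
$$4f(x^w)=-\beta.$$
For all $x$ we have $4f(x)\ge2\|x\|-\frac32$, which is positive outside the unit ball. So $f$ attains its minimum inside the ball, proving Item 2.

If $(w,T)$ is not heavy at $x$, the piece $(w,T)$ gives
$$4f(x)\ge-z_T^w-2(T-1)\gamma>-2T\gamma=-\beta/4.$$
Every such point, and every point outside the unit ball, therefore has error greater than $3\beta/16\ge4\epsilon$. This proves Item 3 for $p=0$. ∎

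### 4.2 Smooth objectives

Fix $p\ge1$. For $2\le t\le T$, put $a_t^w=u_{t-1}^w-u_t^w$, and define the convex $C^p$ function
$$G_p(x)=\sum_w\sum_{t=2}^T\big(\langle a_t^w,x\rangle-2\gamma\big)_+^{p+1}.$$

**Lemma 3.** *On the unit ball, $G_p$ and its derivatives through order $p$ are bounded and Lipschitz, with constants depending only on $p$. On fixed-point inputs in the ball, a shallow circuit computes them.*

*Proof.* Call a term *active* at $x$ if $\langle a_t^w,x\rangle>2\gamma$. Inactive terms contribute nothing to the value or to derivatives through order $p$. If a term is active, then $(w,t-1)$ or $(w,t)$ is heavy. In either case Proposition 1 returns both records. Summing over the returned records therefore computes the value and derivatives.

By Item 2 of Lemma 1, the active terms involve at most $6/\gamma^2$ vectors $u_t^w$. Each vector occurs in at most two terms. Item 3 of that lemma then gives
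$$\sum_{\text{active}}\langle a_t^w,v\rangle^2\le8\|v\|^2\qquad\text{for all }v.$$
Hence, for $0\le j\le p+1$ and unit vectors $v_1,\dots,v_j$,
$$\sum_{\text{active}}|\langle a_t^w,x\rangle|^{p+1-j}\prod_{i=1}^j|\langle a_t^w,v_i\rangle|\le8^{(p+1)/2}.$$
Here we used Hölder's inequality and $\|\cdot\|_{p+1}\le\|\cdot\|_2$.

For $j\le p$ this bounds $\|\nabla^jG_p\|$ by $(p+1)!\,8^{(p+1)/2}$. Along any segment in the ball, $\nabla^pG_p$ is continuous and piecewise affine. The case $j=p+1$ bounds its slope by the same constant. ∎

We extend $G_p$ beyond the ball with a cutoff and a convex penalty, a device also used in [Dor26, Section 3]. Fix piecewise polynomial $C^{p+1}$ functions $\chi$ and $\phi$, with rational coefficients and breakpoints, such that:

- $0\le\chi\le1$, with $\chi(s)=1$ for $s\le\frac12$ and $\chi(s)=0$ for $s\ge\frac34$;
- $\phi$ is convex and nondecreasing, with $\phi(s)=0$ for $s\le\frac14$ and $\phi'(s)=1$ for $s\ge\frac13$.

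By Lemma 3 and the product rule, $H(x)=\chi(\|x\|^2)G_p(x)$ and its derivatives through order $p$ are globally $J$-Lipschitz, for an integer $J\ge6$ depending only on $p$. Set
$$\Psi(x)=H(x)+J\phi(\|x\|^2).$$

Where $\|x\|^2<\frac12$, this is a sum of convex functions. Where $\|x\|^2>\frac13$, it differs by a constant from $H+J\|x\|^2$, which is convex because $\nabla H$ is $J$-Lipschitz. These two open sets cover $\mathbb R^d$. Thus $\Psi$ is locally convex everywhere, and hence convex.

The derivative $\nabla^p\Psi$ is $O(1)$-Lipschitz. Choose a power of two $\sigma\le1$, depending only on $p$, that makes $\sigma\nabla^p\Psi$ $1$-Lipschitz. Define
$$\psi=\sigma\Psi,\qquad\lambda=\Big(\frac\beta{4T}\Big)^p,\qquad c^w=\sigma\lambda u_1^w,\qquad\epsilon=\frac{\sigma\lambda\beta}8=\Theta\big(T^{-(3p+1)/2}\big).$$
Lemma 3 gives the oracle inside the unit ball. Outside it, $H=0$. This proves Item 1.

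Fix $w$ and write $g=f_{c^w}/\sigma=\Psi-\lambda z_1^w$. By (2), $g(x^w)=-\lambda\beta$. If $\|x\|^2\ge\frac12$, then
$$g(x)\ge6\big(\|x\|^2-\tfrac13\big)-\|x\|>0.$$
The minimum is therefore attained in the unit ball, proving Item 2.

Finally, suppose $\|x\|^2\le\frac12$ and $(w,T)$ is not heavy. Telescoping gives
$$\sum_{t=2}^T\big(\langle a_t^w,x\rangle-2\gamma\big)=z_1^w-z_T^w-2(T-1)\gamma\ge z_1^w-\beta/4.$$
Put $y=(z_1^w-\beta/4)_+$. Jensen's inequality gives $G_p(x)\ge T^{-p}y^{p+1}$, so
$$g(x)\ge y\big((y/T)^p-\lambda\big)-\lambda\beta/4.$$
The first term is nonnegative if $y\ge\beta/4$, and is at least $-\lambda\beta/4$ otherwise. Hence $g(x)\ge-\lambda\beta/2$.

Every point violating the conclusion of Item 3 thus has error at least $\sigma\lambda\beta/2=4\epsilon$. This completes the proof of Proposition 2. ∎

### 4.3 Reducing the depth of a circuit

**Lemma 4.** *Suppose $\alpha<2/(3p+1)$ is achievable, and put $\theta=\alpha(3p+1)/2<1$. There are constants $a,b\ge2$ such that every circuit of size at most $S$ and depth at most $D$, with $D\ge1$, has an equivalent deterministic circuit of size at most $S^a$ and depth at most $D^\theta\log^bS$.*

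*Proof.* We may assume $D\le S$. We may also treat each output separately, at a cost of a factor $S$ in size. Apply Proposition 2 to the resulting single-output circuit $C$. The corresponding problem has a solver of size $\mathrm{poly}(S)$ and depth
$$\epsilon^{-\alpha}\mathrm{polylog}(S)=O(D^\theta)\,\mathrm{polylog}(S).$$

On input $w$, compute $c^w$ and run the solver to obtain $x$. If $\|x\|\le1$, run $\mathsf{Decode}(x)$ and look for the record of $(w,T)$. If that record is present, read $C(w)$ from it. In all other cases report failure.

This procedure never gives a wrong answer, since returned records are correct. By Markov's inequality, the error of $x$ is less than $4\epsilon$ with probability at least $3/4$. Propositions 1 and 2 then guarantee that the record is present.

Run $S$ independent copies in parallel and use any successful one. The failure probability on each input is at most $4^{-S}$, and there are at most $2^S$ inputs. Some fixed choice of the random bits therefore succeeds on all inputs, as in [Adl78]. Hard-wiring that choice gives the required circuit. ∎

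### 4.4 Proofs of the main theorems

*Proof of Theorem 2.* Start with a circuit $C_0$ of size $S$ and depth $D\le S$. Apply Lemma 4 repeatedly to obtain equivalent circuits $C_1,C_2,\dots$. Put $\ell_k=a^k\log S$. We claim that
$$\operatorname{size}(C_k)\le2^{\ell_k},\qquad\operatorname{depth}(C_k)\le D^{\theta^k}\ell_k^{\,b/(1-\theta)}. \tag{4}$$
The size bound is immediate. The depth bound holds for $k=0$, and the inductive step is
$$\big(D^{\theta^k}\ell_k^{\,b/(1-\theta)}\big)^\theta\,\ell_k^{\,b}=D^{\theta^{k+1}}\ell_k^{\,b/(1-\theta)}\le D^{\theta^{k+1}}\ell_{k+1}^{\,b/(1-\theta)}.$$

For Item 1, take a constant $k$ with $\theta^k\le\eta$.

For Item 2, take $k=\lceil\log\log S/\log(1/\theta)\rceil$. Then $D^{\theta^k}\le2$ and $\ell_k=\log^{O(1)}S$.

For Item 3, suppose $D=O(\log^jS)$ for a constant $j$. Take a constant $k$ with $j\theta^k\le1$. By (4), the size stays polynomial and the depth is $O(\log^{1+b/(1-\theta)}S)$. This exponent does not depend on $j$.

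For Item 4, a deterministic solver always succeeds in Lemma 4, so no random bits need to be chosen. The decoder and the oracle can be constructed from $C$ in polylogarithmic space. By uniformity, so can the solver. Thus $C_{j+1}$ is computable from $C_j$ in space $\mathrm{poly}(\ell_j)$.

Every language in $\mathsf P$ has logspace-uniform circuits of polynomial size. Apply the $k=O(\log\log S)$ transformations from Item 2, recomputing bits of the intermediate circuits whenever they are needed. This produces any bit of the description of $C_k$ in space $k\cdot\mathrm{poly}(\ell_k)=\mathrm{polylog}(S)$. Depth-first evaluation of $C_k$ uses a further $O(\ell_k\cdot\operatorname{depth}(C_k))$ space. Hence $\mathsf P\subseteq\mathsf{DSPACE}(\log^{O(1)}n)$. Padding inputs to exponential length gives $\mathsf{EXP}\subseteq\mathsf{PSPACE}$, and the reverse inclusion always holds. ∎

*Proof of Theorem 1.* Projected subgradient descent uses $O(\epsilon^{-2})$ iterations. Each consists of one oracle call and shallow arithmetic. Rounding to precision $2^{-B}\le(\epsilon/2d)^{10}$ adds less than $\epsilon/2$ to its usual error bound. So exponent $2$ is achievable by a deterministic solver.

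If no smaller exponent is achievable, then (A) holds. Otherwise, Item 1 of Theorem 2 gives the stated depth reduction for all circuits. Conversely, assume that depth reduction and apply it, with $\eta=\alpha/2$, to the circuit for subgradient descent. This shows that every $\alpha>0$ is achievable. The dichotomy and the characterization of (B) follow. The remaining assertions are Items 2 and 4 of Theorem 2. ∎

*Proof of Corollary 1.* Take the pairs $(\psi,\epsilon)$ of Section 4.1, over all circuits $C$. By (3), $\psi$ is differentiable at any coordinate unit vector $e$, with gradient $\frac34e$. A query to $f_c$ at $e$ therefore reveals $c$, which determines the objective.

Now suppose that algorithms as in Item 2 exist for some $\alpha<2$. Replace each query by the oracle circuit for $\psi$, corrected by the linear term. Since $d=\mathrm{poly}(S)$, this gives solvers of size $\mathrm{poly}(S)$ and depth $\epsilon^{-\alpha}\mathrm{polylog}(S)$. For $p=0$, Lemma 4 uses solvers only for these functions. Item 2 of Theorem 2 therefore follows, contradicting the assumption. ∎
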